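\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\RL}{\mathcal{I}^{\alpha}}
\allowdisplaybreaks

\title[Optimal vaccination cost with fractional derivatives]{Sharp growth of the optimal vaccination cost in a closed reaction-diffusion SIR model with ABC fractional derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how the cost of vaccinating against a localized outbreak grows with the time horizon $T$. The model is the reaction-diffusion SIR system on $\RR^n$, $n\ge2$, without births and deaths, with an ABC time derivative of order $0<\alpha<1$ or the classical one ($\alpha=1$). The net infection rate in the unvaccinated population is assumed positive and, for $\alpha<1$, smaller than the value of the ABC kernel at the origin. The least quadratic vaccination effort that keeps the infection localized is asymptotically $\Lambda_\alpha T^{n+1-2\alpha}$. Here $\Lambda_\alpha$ is the value of a convex problem, constrained by a Hamilton--Jacobi inequality, that has a unique minimizer. When the $p$-th power of the infected density, $1\le p\le2$, is added to the cost, the optimal cost has the same order. If $\alpha=1$ or $p<2$, we find its exact constant and show that rescaled near-optimal controls converge to that minimizer. In the remaining case the constant is determined within an explicit factor. Thus, in this setting, memory raises the cost by a power of $T$. Lastly, for $p=2$, optimal vaccination improves on doing nothing by an unbounded factor if and only if $\alpha\ge1/2$.
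\end{abstract}

\maketitle

\section{Introduction}

Fractional time derivatives are a common way of putting memory into an epidemic model. The operator of Atangana and Baleanu in the Caputo sense, or ABC derivative \cite{AB}, has a kernel that is bounded at the origin and decays like $t^{-\alpha}$. The boundedness calls for care with initial conditions \cite{DGGS}, while the slow decay governs the behaviour over long times.

A recurring question is how the order $\alpha$ affects the cost of controlling a disease. Rosa and Torres \cite{RT} find a fractional strategy more cost-effective than the classical one for a respiratory virus. For an HIV model, the comparison in \cite{BLM} depends on the price of treatment. Sidi Ammi, Tahiri and Torres \cite{STT} consider an outbreak that starts in a corner of a habitat and spreads by diffusion. They study optimality conditions for vaccination in an SIR system with ABC derivatives and a quadratic cost, and among the orders $0.9$, $0.95$ and $1$ they compute the lowest cost at $0.95$. Related models with a Caputo--Fabrizio derivative and with a fractional Laplacian are treated in \cite{ZSE} and \cite{Ahmad}. In these works the orders are compared numerically. Since the control problems are not convex, first-order conditions do not by themselves identify the best strategy or its cost.

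Other results concern long horizons or large habitats. For SIR systems without space, the limit $T\to\infty$ is studied by $\Gamma$-convergence in \cite{DF}. Bressan, Chiri and Salehi \cite{BCS} relate the control of a scalar reaction-diffusion front to that of a moving set, through the cost of travelling profiles; see also the counterexamples in \cite{BT}. Uncontrolled fronts driven by their leading edge are described by Hamilton--Jacobi equations, following Freidlin \cite{Fr} and Evans and Souganidis \cite{ES}. Such an equation is derived for subdiffusion in \cite{CGM}, and Ishii \cite{Is} uses the corresponding dispersion relation for Fisher--KPP fronts with a Caputo derivative. Graber \cite{Gr} studies the optimal control of a Hamilton--Jacobi equation taken as the model. We know of no earlier determination of the growth of the optimal vaccination cost for a spreading SIR epidemic, even for $\alpha=1$.

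In this work we consider the problem of \cite{STT} on $\RR^n$, $n\ge2$, without births and deaths. The outbreak is compactly supported, and the susceptible density $S_0$ is initially constant. With transmission rate $\beta$ and recovery rate $r$, we assume $0<\beta S_0-r<B(\alpha)/(1-\alpha)$, where $B(\alpha)$ is the ABC normalization. The running cost is $I^p+\theta u^2$ with $1\le p\le2$; the choice in \cite{STT} is $p=2$. If $V_T$ is the optimal cost, Theorem~\ref{thm:cost} gives
\[
V_T\sim\theta\Lambda_\alpha T^{n+1-2\alpha}\qquad\text{if }\alpha=1\text{ or }p<2 .
\]
In these cases every near-optimal control is asymptotic to $T^{-\alpha}v_*(t/T,x/T)$, where $v_*$ is the unique solution of a convex problem. For $p=2$ and $\alpha<1$ we obtain the same exponent, with the constant determined up to the factor $1+\theta\beta^2$. For every $\alpha$, the number $\Lambda_\alpha$ is the exact threshold for the effort that keeps the infection localized (Theorem~\ref{thm:contain}). For $p=2$, the ratio of $V_T$ to the cost without vaccination tends to zero exactly when $\alpha\ge1/2$ (Theorem~\ref{thm:half}).

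The exponent has a simple meaning: one vaccinates at a rate of order $T^{-\alpha}$, for a time $T$, in a region with radius of order $T$. The Hamilton--Jacobi inequality expresses that the exponentially small infection leaking through this region never grows back. Our proofs combine the logarithmic transformation of \cite{Fr,ES,CGM} with the log-convexity of positive linear evolutions in their growth rates, an idea that goes back to Kingman \cite{Ki}.

Section~\ref{sec2} recalls the ABC operator, and Section~\ref{sec3} sets up the control problem. The state system is solved and estimated in Section~\ref{sec4}. Section~\ref{sec5} derives a necessary condition for a strategy to be cheap, which leads to the convex problem solved in Section~\ref{sec6}. The optimal cost is found in Section~\ref{sec7} and is compared with the uncontrolled cost in Section~\ref{sec8}. Conclusions are drawn in Section~\ref{sec9}.

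\section{Preliminary results}\label{sec2}

For $0<\alpha\le1$ put
\[
B(\alpha)=1-\alpha+\frac{\alpha}{\Gamma(\alpha)},\qquad b=\frac{B(\alpha)}{\alpha},\qquad \kappa=\frac{B(\alpha)}{1-\alpha},
\]
with $\kappa=\infty$ if $\alpha=1$. For $\alpha<1$ let $k(t)=\kappa E_\alpha\big(-\frac{\alpha}{1-\alpha}t^\alpha\big)$, where $E_\alpha$ is the Mittag--Leffler function, and let $j=-k'$. The functions $k$ and $j$ are positive and decreasing, and $\int_0^\infty j=\kappa$. As $t\to\infty$, they are asymptotic to positive multiples of $t^{-\alpha}$ and $t^{-1-\alpha}$, respectively \cite{GKMR}.

\begin{definition}
For $\alpha<1$ and a function $y$ on $(-\infty,T]$, set
\[
\D y(t)=\int_0^\infty\big(y(t)-y(t-\tau)\big)j(\tau)\,d\tau .
\]
An initial datum $y_0$ is imposed by setting $y=y_0$ for $t<0$. Then $\D y=\kappa y-ky_0-j*y$, with the convolution taken over $(0,t)$. For $\alpha=1$, set $\D=\partial_t$.
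\end{definition}

If $y$ is absolutely continuous and $y(0)=y_0$, then $\D y=k*y'$ is the ABC derivative. In general, $\D y=f$ is equivalent to the customary integral form
\[
y=y_0+\A f,\qquad \A f=\kappa^{-1}f+b^{-1}\RL f,\qquad \RL f(t)=\int_0^t\frac{(t-\tau)^{\alpha-1}}{\Gamma(\alpha)}f(\tau)\,d\tau .
\]
This form permits a jump at $t=0$, which is unavoidable for $\alpha<1$ unless $f(0)=0$ \cite{DGGS}.

We have $\D e^{zt}=\phi(z)e^{zt}$, where $\phi(z)=z$ if $\alpha=1$ and $\phi(z)=\int_0^\infty(1-e^{-z\tau})j(\tau)\,d\tau$ if $\alpha<1$. Explicitly,
\begin{equation}\label{eq:phi}
1/\phi(z)=\kappa^{-1}+b^{-1}z^{-\alpha},\qquad \operatorname{Re}z>0 .
\end{equation}
For $\alpha<1$, the function $\phi$ increases strictly from $0$ to $\kappa$ on $[0,\infty)$, and $\phi(z)=-\infty$ for $z<0$. In all cases $\phi$ is concave and upper semicontinuous on $\RR$.

Let $Q_T=[0,T]\times\RR^n$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. All functions are Borel. For $\alpha<1$, equations and inequalities on $Q_T$ hold for every $t$ and almost every $x$, with $y(t,\cdot)\in W^{2,d}_{\rm loc}$ for all finite $d$. For $\alpha=1$ they hold in the usual strong sense, with $y$ continuous up to the initial time.

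\begin{lemma}\label{lem:comp}
Let $\lambda>0$, let $q$ be bounded with $\sup q<\kappa$, and put $\mathcal L=\D-\lambda\Delta-q$.
\begin{enumerate}
\item[(i)] For bounded $f$ and a bounded continuous initial datum, $\mathcal Ly=f$ has a unique bounded solution on $Q_T$.
\item[(ii)] Let $\Omega$ be $\RR^n$ or a ball. Suppose that $y$ is bounded below, $\mathcal Ly\ge0$ in $[t_1,T]\times\Omega$, and $y\ge0$ on $[t_1,T]\times\partial\Omega$. Suppose also that $y\ge0$ in $\Omega$ for $t<t_1$ (at $t=t_1$ if $\alpha=1$). Then $y\ge0$ in $[t_1,T]\times\Omega$.
\item[(iii)] The map $z\mapsto e^{-z}\mathcal Le^z$ is pointwise concave.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\alpha=1$, (i) and (ii) are classical. For $\alpha<1$, the operator $\kappa-q(t,\cdot)-\lambda\Delta$ has a positive inverse on $L^\infty$, with norm at most $C=(\kappa-\sup q)^{-1}$. So (i) is a Volterra equation. It is solved by contraction in the norm $\sup_te^{-zt}\|y(t)\|_\infty$ with $z$ large. In (ii), the elliptic maximum principle shows that $N(t)=\|y^-(t)\|_{L^\infty(\Omega)}$ satisfies $N\le Cj*N$. The same weight then gives $N=0$. Part (iii) follows from
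\begin{equation}\label{eq:log}
e^{-z}\mathcal Le^z=\int_0^\infty\big(1-e^{z(t-\tau)-z(t)}\big)j(\tau)\,d\tau-\lambda\Delta z-\lambda|\nabla z|^2-q ,
\end{equation}
where the integral is replaced by $\partial_tz$ if $\alpha=1$. The value $z=-\infty$ is allowed at negative times.
\end{proof}

\section{Model formulation}\label{sec3}

Let $n\ge2$. The densities of susceptible, infected and recovered individuals satisfy
\begin{equation}\label{eq:sir}
\begin{aligned}
\D S&=\lambda_1\Delta S-\beta SI-uS,\\
\D I&=\lambda_2\Delta I+\beta SI-rI,\\
\D R&=\lambda_3\Delta R+rI+uS
\end{aligned}
\qquad\text{in }Q_T,
\end{equation}
with positive constants $\lambda_1,\lambda_2,\lambda_3,\beta,r$. The initial data are a constant $S_0>0$, a function $I_0\in C_c^2(\RR^n)$ with $I_0\ge0$ and $I_0\not\equiv0$, and $R_0=0$. The last equation does not affect the first two, and we do not use it again. Throughout the paper we assume
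\begin{equation}\label{eq:H}
0<\rho:=\beta S_0-r<\kappa .
\end{equation}

A vaccination rate $u$ is \emph{admissible} if it is a Borel function from $Q_T$ to $[0,1]$. For fixed $\theta>0$ and $1\le p\le2$, let
\[
J_T(u)=\int_{Q_T}\big(I^p+\theta u^2\big)\,dx\,dt+\int_{\RR^n}I(T,x)^p\,dx,\qquad V_T=\inf_uJ_T(u).
\]
We write
\[
\nu=n+1-2\alpha,\qquad Q=(0,1)\times\RR^n .
\]
Note that $\nu\ge1$, and $\nu>1$ if $\alpha<1$.

\begin{definition}
A family of admissible controls $(u_T)$, defined for large $T$, is \emph{near-optimal} if $J_T(u_T)\le V_T+o(T^\nu)$. It \emph{contains the outbreak} if $I\le Me^{-\delta|x|}$ on $Q_T$ for some $M,\delta>0$ independent of $T$.
\end{definition}

Near-optimal families exist by the definition of $V_T$, so we do not need the infimum to be attained. Constants denoted $C$ or $M$ never depend on $T$.

\section{Existence of solution}\label{sec4}

\begin{proposition}
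For every admissible $u$, system \eqref{eq:sir} has a unique bounded nonnegative solution, and $S\le S_0$.
\end{proposition}

\begin{proof}
The bound $S\le S_0$ follows by comparison. For $\alpha=1$ it limits $I$ to exponential growth, and the result is classical. For $\alpha<1$, the system at time $t$ reads
\begin{equation}\label{eq:ell}
(\kappa+u+\beta I-\lambda_1\Delta)S=F,\qquad(\kappa+r-\beta S-\lambda_2\Delta)I=G,
\end{equation}
with $F=kS_0+j*S$ and $G=kI_0+j*I$.

First regard $F$ and $G$ as given nonzero functions with $0\le F\le\kappa S_0$ and $0\le G\in L^\infty$. Solving the second equation and then the first defines a map of $\{S\in C(\RR^n):0\le S\le S_0\}$ into itself. By elliptic estimates, this map is continuous and compact for locally uniform convergence. The Schauder--Tychonoff theorem gives a solution of \eqref{eq:ell}. It is positive, and $I\le\|G\|_\infty/(\kappa-\rho)$.

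For stability we use the triangular discrimination $H(a,a')=(a-a')^2/(a+a')$. This function is convex and homogeneous of degree one, so $\nabla H(a,a')\cdot(F,F')\le H(F,F')$. A computation gives
\[
qa\,\partial_aH+q'a'\,\partial_{a'}H=(q-q')(a-a')+\frac{qa'+q'a}{a+a'}\,H .
\]
Take two solutions of \eqref{eq:ell} with the same $u$. Apply this identity to $(S,S')$ with $q=-u-\beta I$, and to $(I,I')$ with $q=\beta S-r$. The terms $\mp\beta(S-S')(I-I')$ cancel, and we obtain
\[
(\kappa-\lambda_1\Delta)H(S,S')+(\kappa-\rho-\lambda_2\Delta)H(I,I')\le H(F,F')+H(G,G').
\]
Integration against $\varpi=e^{-\varepsilon\langle x\rangle}$, with $\varepsilon$ small, yields
\begin{equation}\label{eq:stab}
\int\big(H(S,S')+H(I,I')\big)\varpi\,dx\le C\int\big(H(F,F')+H(G,G')\big)\varpi\,dx .
\end{equation}
Thus the solution of \eqref{eq:ell} is unique. By compactness, it depends continuously on bounded data $(u,F,G)$ in the weak-$*$ topology.

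Now iterate, starting from $(S_0,I_0)$ and computing $F,G$ from the previous iterate. The iterates are Borel, and the weighted norm of Lemma~\ref{lem:comp} shows that they are uniformly bounded. Let $d_N(t)$ be the left side of \eqref{eq:stab} for two consecutive iterates. Since $H$ is subadditive, $d_{N+1}\le Cj*d_N$. Hence $\sup_te^{-zt}d_N(t)$ decays geometrically for large $z$, and the iterates converge to a solution. The same inequality gives uniqueness.
\end{proof}

\begin{remark}
The upper bound in \eqref{eq:H} cannot be raised: if $\rho>\kappa$, no bounded nonnegative solution has finite cost. Indeed, finite cost gives $S_0-S(t,\cdot)\in L^2$ for almost every $t$. By \eqref{eq:ell}, the operator $\kappa-\rho+\beta(S_0-S)-\lambda_2\Delta$ has the positive supersolution $I(t,\cdot)$, so its quadratic form is nonnegative. This fails on wide bump functions placed far from the origin.
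\end{remark}

For bounded $m\ge0$, let $\bar S[m]$ and $\bar I[m]$ solve the linear equations
\[
(\D-\lambda_1\Delta+m)\bar S=0,\qquad(\D-\lambda_2\Delta+r-\beta\bar S[m])\bar I=0,
\]
with initial data $S_0$ and $I_0$. By comparison, both are nonincreasing in $m$. The solution of \eqref{eq:sir} therefore satisfies
\begin{equation}\label{eq:lin}
S=\bar S[u+\beta I],\qquad I=\bar I[u+\beta I]\le\bar I[u]\le\bar I[0].
\end{equation}
A \emph{mollifier} is a smooth probability density $\eta(t,x)$ with compact support in $\{t>0\}$. In space-time convolutions with $\eta$, rates are extended by $0$ and susceptible densities by $S_0$ for $t<0$.

\begin{lemma}\label{lem:convex}
The functions $\bar S[m]$ and $\bar I[m]$ are pointwise log-convex in $m$. Moreover, $\bar S[\eta*m]\le\eta*\bar S[m]$ for every mollifier $\eta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:comp}(iii), a weighted geometric mean of two positive solutions is a supersolution for the weighted mean of their coefficients. This proves the claim for $\bar S$. In particular $\bar S$ is convex in $m$, and the claim for $\bar I$ follows in the same way. Likewise, $\exp(\eta*\log\bar S[m])$ is a supersolution for the rate $\eta*m$. It is at most $\eta*\bar S[m]$ by Jensen's inequality.
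\end{proof}

The linear spreading speed without vaccination is
\[
c_\alpha=\inf\{z/\xi:\ z,\xi>0,\ \lambda_2\xi^2+\rho<\phi(z)\}.
\]
It is positive and finite by \eqref{eq:H}, and $c_1=2\sqrt{\lambda_2\rho}$.

\begin{lemma}\label{lem:free}
If $z,\xi>0$ and $\lambda_2\xi^2+\rho<\phi(z)$, then $\bar I[0]\le Me^{zt-\xi|x|}$. Consequently, for each $c>c_\alpha$ there is $\delta>0$ with $\bar I[0]\le Me^{-\delta(t+|x|)}$ on $\{|x|\ge ct\}$.
\end{lemma}

\begin{proof}
For a unit vector $\omega$, consider
\begin{equation}\label{eq:plane}
M_1(M_2e^{zt}+1)e^{-\xi x\cdot\omega},\qquad t\in\RR .
\end{equation}
For large $M_2$ this is a supersolution on $t\ge0$. For large $M_1$ it dominates $I_0$ on $t\le0$. Apply Lemma~\ref{lem:comp} and take $\omega=x/|x|$. For the last assertion, choose $z<c\xi$.
\end{proof}

From now on we fix $c>c_\alpha$. The next lemma provides an explicit strategy with the right order of cost. We put $\iota=1$ if $\alpha=1$ and $\iota=0$ otherwise.

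\begin{lemma}\label{lem:crude}
There are $K_0,t_0>0$ with the following properties. For $0<a\le c$ and $T\ge a^{-2}$, let
\begin{align*}
U_a&=\min\{1,K_0t^{-\alpha}\}\,\mathbf 1_{\{|x|\le2\min(ct,aT)\}},\\
Z_a&=\{t_0\le t\le T,\ |x|\le\min(ct,aT)\}.
\end{align*}
\begin{enumerate}
\item[(i)] $\|U_a\|_{L^2(Q_T)}\le\Theta(a)T^{\nu/2}$, where $\Theta(a)\to0$ as $a\to0$.
\item[(ii)] If $u\ge U_a$ and $\bar I[u]\le Me^{-\delta(t+|x|)}$ on $Q_T\setminus Z_a$, then
\begin{equation}\label{eq:decay}
\bar I[u]\le M'e^{-\delta'(\iota t+|x|)}\quad\text{on }Q_T,
\end{equation}
with $M',\delta'>0$ independent of $T$. In that case $J_T(u)=\theta\|u\|_{L^2(Q_T)}^2+o(T^\nu)$.
\item[(iii)] The control $U_c$ satisfies \eqref{eq:decay}, and $J_T(U_c)\le CT^\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds with $\Theta(a)^2=C\int_0^1t^{-2\alpha}\min(ct,a)^n\,dt$.

Fix a smooth nonincreasing $g$ with $g=1$ on $(-\infty,1]$ and $g=0$ on $[2,\infty)$. For $t_0\ge2$ put
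\[
\chi=\Big(1-g\Big(\frac{2t}{t_0}\Big)\Big)\,g\Big(\frac{|x|}{ct}\Big)\,g\Big(\frac{|x|}{aT}\Big),
\]
extended by zero for $t\le0$. On $Q_T$ we have $|\partial_t\chi|\le C/t$ and $|\Delta\chi|\le Ct^{-\alpha}$, with $C$ independent of $t_0$ and $a$. It follows that
\[
\chi(t)-\chi(t-\tau)\le C\min(1,\tau/t)\le2C(1-e^{-\tau/t}),
\]
and so $\D\chi\le C\phi(1/t)\le Ct^{-\alpha}$. At its zeros $\chi$ attains its minimum. Hence
\[
(\D-\lambda_1\Delta)\chi\le C_0t^{-\alpha}\mathbf 1_{\{\chi>0\}} .
\]
Let $\sigma=r/(2\beta)$ and $K_0=C_0S_0/\sigma$, and choose $t_0$ with $K_0(t_0/2)^{-\alpha}\le1$. Then $S_0-(S_0-\sigma)\chi$ is a supersolution for the rate $U_a$. Therefore $\beta\bar S[U_a]\le r/2$ on $Z_a$.

Under the assumptions of (ii), this gives
\[
(\D-\lambda_2\Delta+r/2)\bar I[u]\le\beta S_0Me^{-\delta(t+|x|)}\quad\text{on }Q_T .
\]
Comparison with a multiple of $e^{-\delta'(\iota t+\langle x\rangle)}$, for small $\delta'$, proves \eqref{eq:decay}. By \eqref{eq:lin}, the two infection terms of $J_T$ are then $O(T^{1-\iota})=o(T^\nu)$. For $u=U_c$, the assumption of (ii) follows from Lemma~\ref{lem:free}, which proves (iii).
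\end{proof}

\section{Necessary conditions on long horizons}\label{sec5}

For bounded $v\ge0$ on $Q$, let $\Sigma[v]$ be the unique bounded solution of the Volterra equation
\begin{equation}\label{eq:Sigma}
s=S_0-b^{-1}\RL(vs).
\end{equation}
For $\alpha=1$, it is $S_0\exp(-\int_0^tv)$. Its counterpart at finite $T$ is
\[
\Sigma_T[v](t,x)=\bar S[m](Tt,Tx),\qquad m(t,x)=T^{-\alpha}v(t/T,x/T).
\]

\begin{lemma}\label{lem:Sigma}
\begin{enumerate}
\item[(i)] If $v_T\ge0$ are uniformly bounded and $v_T\to v$ a.e.\ as $T\to\infty$, then $\Sigma_T[v_T]\to\Sigma[v]$ weakly-$*$ in $L^\infty(Q)$.
\item[(ii)] If $v\ge0$ is smooth and bounded together with its derivatives, then $\Sigma_T[v]\le\Sigma[v]+CT^{-\alpha}$ for $T\ge1$.
\item[(iii)] The map $\Sigma$ extends continuously to nonnegative $v\in L^2(Q)$. It takes values in $[0,S_0]$, is nonincreasing and convex, and satisfies
\begin{equation}\label{eq:Sprop}
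\Sigma[\eta*v]\le\eta*\Sigma[v],\qquad|\Sigma[v]-\Sigma[v']|\le b^{-1}S_0\,\RL|v-v'| .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\A_T=\kappa^{-1}T^{-\alpha}+b^{-1}\RL$. The function $s_T=\Sigma_T[v_T]$ takes values in $[0,S_0]$ and satisfies
\[
s_T=S_0+\A_T\big(T^{\alpha-2}\lambda_1\Delta s_T-v_Ts_T\big).
\]
Every weak-$*$ limit solves \eqref{eq:Sigma}, which proves (i).

In (ii), $s=\Sigma[v]$ has bounded $x$-derivatives. Define $\hat S$, with initial datum $S_0$, by
\[
\hat S(Tt,Tx)=S_0-\A_T(vs)=s-\kappa^{-1}T^{-\alpha}vs .
\]
Then $(\D-\lambda_1\Delta+m)\hat S\ge-CT^{-2\alpha}$. So $\hat S+CT^{-2\alpha}\A1$ is a supersolution, and $\A1\le CT^\alpha$ on $[0,T]$.

For bounded $v$, all assertions of (iii) except the last inequality follow from (i), comparison and Lemma~\ref{lem:convex}. In the last inequality $x$ is only a parameter, so we may take $v,v'$ independent of $x$. For such rates, comparison gives $|\bar S[m]-\bar S[m']|\le S_0\A|m-m'|$, and we apply (i) again. Thus $v\mapsto S_0-\Sigma[v]$ is Lipschitz in $L^2(Q)$, and everything extends by density.
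\end{proof}

For $\alpha<1$, let
\[
\sigma_0=\frac{\kappa S_0}{\kappa+1},\qquad\xi_0=\Big(\frac{\kappa+r-\beta\sigma_0}{\lambda_2}\Big)^{1/2}.
\]
Here $\sigma_0$ is the level to which $S$ jumps, far from the outbreak, under the maximal rate $u=1$. Define
\[
\underline w(t,x)=-\xi_0|x|\quad\text{if }\alpha<1,\qquad
\underline w(t,x)=-rt-\frac{|x|^2}{4\lambda_2t}\quad\text{if }\alpha=1 .
\]

\begin{definition}\label{def:K}
The set $\K$ consists of the nonnegative $v\in L^2(Q)$ for which there is a function $w$ on $Q$ with $\underline w\le w\le0$ and
\begin{equation}\label{eq:HJ}
\lambda_2|\nabla w|^2+\beta\Sigma[v]-r\le\phi(\partial_tw).
\end{equation}
The inequality is understood as follows: for every mollifier $\eta$, the function $W=\eta*w$ satisfies
\[
\lambda_2|\nabla W|^2+\beta\,\eta*\Sigma[v]-r\le\phi(\partial_tW)
\]
at all $(t,x)$ with $(t,x)-\operatorname{supp}\eta\subset Q$. We call $w$ a \emph{barrier} for $v$.
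\end{definition}

By Jensen's inequality, a locally Lipschitz $w$ that satisfies \eqref{eq:HJ} a.e.\ also satisfies it in this sense. If $\alpha<1$, then $W$ is nondecreasing in $t$, because $\phi=-\infty$ on $(-\infty,0)$.

\begin{theorem}\label{thm:nec}
Let $J_T(u_T)\le CT^\nu$ along a sequence $T\to\infty$, and put
\[
v_T(t,x)=T^\alpha u_T(Tt,Tx),\qquad i_T(t,x)=T^\alpha I(Tt,Tx).
\]
Along a subsequence, $v_T\rightharpoonup v$ in $L^2(Q)$ and $i_T\rightharpoonup i$ in $L^p(Q)$, and
\[
v+\beta i\in\K .
\]
Moreover, $i=0$ if $p<2$ or $\alpha=1$.
\end{theorem}

\begin{proof}
We have $\|v_T\|_2^2=T^{-\nu}\|u_T\|_2^2\le C$ and $\|i_T\|_p^p\le CT^{\alpha(p-2)}$. This gives the limits, with $i=0$ if $p<2$. Put $m_T=v_T+\beta i_T$ and $m=v+\beta i$, and define
\[
s_T(t,x)=S(Tt,Tx),\qquad w_T(t,x)=T^{-1}\log I(Tt,Tx).
\]

\emph{Step 1: the susceptibles.} We may assume that $s_T\to s$ weakly-$*$. By \eqref{eq:lin} and Lemma~\ref{lem:convex}, $\Sigma_T[\eta*m_T]\le\eta*s_T$. The functions $\eta*m_T$ are uniformly bounded and converge pointwise, so Lemma~\ref{lem:Sigma}(i) gives $\Sigma[\eta*m]\le\eta*s$. Letting $\eta$ concentrate at the origin, we obtain $\Sigma[m]\le s$.

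\emph{Step 2: bounds on $w_T$.} We claim that $\liminf w_T\ge\underline w$ locally uniformly in $Q$. For $\alpha=1$, this follows from $I(t)\ge e^{-rt}e^{\lambda_2t\Delta}I_0$.

Let $\alpha<1$ and $\xi>\xi_0$. By \eqref{eq:ell},
\[
(\kappa+1-\lambda_1\Delta)S\ge k(t)S_0-\beta S_0I .
\]
Lemma~\ref{lem:free} then gives $S\ge k(t)S_0/(\kappa+1)-o(1)$ as $|x|\to\infty$, uniformly in $t\le1$ and in the control. Hence there are $t_2\in(0,1)$ and $\ell>0$ such that
\[
\kappa+r-\beta S\le\lambda_2\Big(\xi^2-\frac{(n-1)\xi}{|x|}\Big)\qquad\text{for }t\le t_2,\ |x|\ge\ell .
\]
In this region $e^{-\xi|x|}$ is a subsolution of $\kappa+r-\beta S-\lambda_2\Delta$, while $I$ is a supersolution. For $t\le1$ and $|x|\le\ell$ we have $I\ge k(1)(\kappa+r-\lambda_2\Delta)^{-1}I_0\ge C^{-1}$. The elliptic maximum principle gives $I\ge C^{-1}e^{-\xi|x|}$ for $t\le t_2$. For $t>t_2$ it follows that
\[
(\kappa+r-\lambda_2\Delta)I\ge j*I\ge C^{-1}t_2\,j(t)e^{-\xi|x|},
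\]
and so $I\ge C^{-1}j(t)e^{-\xi|x|}$ with a larger $C$. Since $j$ decays only algebraically and $\xi>\xi_0$ is arbitrary, the claim follows.

In the other direction, $w_T\le C$ by Lemma~\ref{lem:free}, and
\[
\int_Qw_T^+\le T^{-n-2}\int_{Q_T}I^p\to0 .
\]
Along a subsequence, therefore, $w_T\to w$ weakly-$*$ in $L^\infty_{\rm loc}(Q)$, with $\underline w\le w\le0$.

\emph{Step 3: the inequality.} The functions $W_T=\eta*w_T$ converge to $W=\eta*w$ locally uniformly, with all their derivatives. Let $\alpha<1$ and fix $N>0$. Write the equation for $I$ in the form \eqref{eq:log}, and bound the integral over $\tau>N$ by $k(N)$. After convolution with $\eta$, Jensen's inequality gives
\begin{multline*}
\frac{\lambda_2}{T}\Delta W_T+\lambda_2|\nabla W_T|^2+\beta\,\eta*s_T-r\\
\le\int_0^N\Big(1-e^{T[W_T(t-\tau/T,x)-W_T(t,x)]}\Big)j(\tau)\,d\tau+k(N).
\end{multline*}
As $T\to\infty$ and then $N\to\infty$, the right side tends to $\phi(\partial_tW)$. For $\alpha=1$ the right side is simply $\partial_tW_T$. By Step 1, $w$ is a barrier for $m$. Thus $m\in\K$.

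\emph{Step 4: $i=0$ when $\alpha=1$ and $p=2$.} Now $\nu=n-1$. Put $y=S-r/\beta$ and $F=\beta SI$. The $L^2$ estimate for the heat equation gives
\begin{equation}\label{eq:maxreg}
\int_{Q_T}\big(y_t^2+|\nabla^2y|^2\big)\le C\int_{Q_T}(u_T+\beta I)^2\le CT^{n-1}.
\end{equation}
By Lemma~\ref{lem:free}, $\int I(T)\,dx\le CT^{n/2}\|I(T)\|_2+C\le CT^{n-1/2}$. Multiplying $I_t-\lambda_2\Delta I=\beta yI$ by $y$, we get
\begin{equation}\label{eq:y2}
\beta\int_{Q_T}y^2I=\Big[\int yI\,dx\Big]_0^T-\int_{Q_T}I\,(y_t+\lambda_2\Delta y)\le CT^{n-1/2}.
\end{equation}

Next we show that, for every $\varepsilon>0$, there is $C_\varepsilon$ such that on the unit cube of $\RR^{1+n}$
\begin{equation}\label{eq:cell}
\int f\le\varepsilon\Big(1+\int\big(\zeta_t^2+|\nabla^2\zeta|^2\big)\Big)+C_\varepsilon\int\zeta^2f
\end{equation}
whenever $|\zeta|\le S_0$ and $0\le f\le\lambda_1\Delta\zeta-\zeta_t$. Suppose that $(\zeta_N,f_N)$ violates \eqref{eq:cell} with $C_\varepsilon=N$. Since $\|f\|_2^2\le C\int(\zeta_t^2+|\nabla^2\zeta|^2)$, these integrals stay bounded along the sequence. Also $\int f_N\ge\varepsilon$ and $\int\zeta_N^2f_N\to0$. Along a subsequence, $\zeta_N\to\zeta$ a.e., while $f_N$ and the derivatives of $\zeta_N$ converge weakly in $L^2$. In the limit, $\zeta^2f=0$ and $0\le f\le\lambda_1\Delta\zeta-\zeta_t$. The Sobolev derivatives of $\zeta$ vanish a.e.\ on $\{\zeta=0\}$. Hence $f=0$, which contradicts $\int f\ge\varepsilon$.

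Cover $\{|x|\le cT\}$ by $O(T^{n/2})$ disjoint cubes of side $\sqrt T$. On the product $P$ of $(0,T)$ with such a cube, rescale and apply \eqref{eq:cell} with $\zeta=y$ and $f=TF$. This gives
\[
\int_PF\le\varepsilon T^{n/2}+\varepsilon T\int_P\big(y_t^2+|\nabla^2y|^2\big)+C_\varepsilon\int_Py^2F .
\]
Sum over the cubes, and use \eqref{eq:maxreg}, \eqref{eq:y2} and Lemma~\ref{lem:free}:
\[
\int_{Q_T}F\le C\varepsilon T^n+CC_\varepsilon T^{n-1/2}+C .
\]
Therefore $r\int_{Q_T}I\le\int I_0+\int_{Q_T}F=o(T^n)$. This says that $i_T\to0$ in $L^1(Q)$.
\end{proof}

\section{Existence of an optimal profile}\label{sec6}

Theorem~\ref{thm:nec} leads to the problem
\begin{equation}\label{eq:limit}
\Lambda_\alpha=\inf_{v\in\K}\int_Qv^2\,dx\,dt .
\end{equation}
It involves only $n$, $\alpha$, $\beta S_0$, $r$ and $\lambda_2$. In particular, it is independent of $\theta$, $p$, $\lambda_1$ and $I_0$. We first record two consequences of $\alpha\ge1/2$.

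\begin{lemma}\label{lem:half}
Let $1/2\le\alpha<1$, and let $v\in\K$ have the barrier $w$.
\begin{enumerate}
\item[(i)] $w\ge-|x|\sqrt{(\kappa-\rho)/\lambda_2}$ almost everywhere.
\item[(ii)] $v$ does not vanish almost everywhere on $\{|x|>c_\alpha t\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $v(\cdot,x)$ vanishes before a time $\tau\ge0$, then \eqref{eq:Sprop} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:nojump}
\frac1h\int_\tau^{\tau+h}\big(S_0-\Sigma[v]\big)\,dt\le Ch^{\alpha-1/2}\|v(\cdot,x)\|_{L^2(\tau,\tau+h)} .
\end{equation}

(i) Take $\eta=h^{-1}\eta_0(t/h)\eta_1(x)$, with $\eta_0$ supported in $(0,1)$ and $\eta_1$ in $\{|x|<\varepsilon\}$. By \eqref{eq:nojump} with $\tau=0$, we have $\eta*\Sigma[v](h,\cdot)\to S_0$ uniformly as $h\to0$. Since $\phi\le\kappa$, the function $W=\eta*w$ satisfies $\lambda_2|\nabla W(h,\cdot)|^2\le\kappa-\rho+o(1)$. Moreover, $W(h,0)\ge-\xi_0\varepsilon$ and $W$ is nondecreasing in $t$. Let $h\to0$ and then $\varepsilon\to0$.

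(ii) Suppose the contrary, so that $\Sigma[v]=S_0$ on $\{|x|>c_\alpha t\}$. Let $c'>c_\alpha$, let $\eta$ be supported in $(0,\varepsilon)\times\{|x|<\varepsilon\}$, and put $W=\eta*w$. There is $K=K(c')$ such that, for $|x|=c't$ and $t\ge K\varepsilon$,
\[
\lambda_2|\nabla W|^2+\rho\le\phi(\partial_tW).
\]
At these points $\partial_tW\ge c_\alpha|\nabla W|$ and $|\nabla W|\le\xi_0$. Hence, for every unit vector $\omega$,
\[
\frac{d}{dt}W(t,c't\omega)\ge-(c'-c_\alpha)\xi_0 .
\]
Using $w\ge\underline w$ at the start of the ray, and then monotonicity in $t$, we obtain
\[
W\ge-\xi_0\big[(c'K+1)\varepsilon+c'-c_\alpha\big]\qquad\text{on }\{c'K\varepsilon\le|x|\le c't\}.
\]
Let $\varepsilon\to0$ and then $c'\to c_\alpha$. We find $w=0$ a.e.\ on $\{|x|<c_\alpha t\}$, and \eqref{eq:HJ} gives $\Sigma[v]\le r/\beta$ there. For almost every $x$ with $|x|<c_\alpha$, take $\tau=|x|/c_\alpha$ in \eqref{eq:nojump}. The left side is at least $\rho/\beta$, whereas the right side tends to zero with $h$. This is a contradiction.
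\end{proof}

\begin{theorem}\label{thm:profile}
Under \eqref{eq:H}, the set $\K$ is nonempty, closed and convex, and $0<\Lambda_\alpha<\infty$. Problem \eqref{eq:limit} has a unique minimizer $v_*$, with the following properties.
\begin{enumerate}
\item[(i)] It is radial in $x$ and vanishes for $|x|>c_\alpha$.
\item[(ii)] If $\alpha=1$, it is nonincreasing in $t$.
\item[(iii)] If $\alpha\ge1/2$, it is positive on a subset of $\{|x|>c_\alpha t\}$ of positive measure.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:crude}(iii) and Theorem~\ref{thm:nec} show that $\K\neq\emptyset$. The set is convex because $\Sigma$ is convex and $\phi$ is concave. It is closed because barriers are weakly-$*$ compact in $L^\infty_{\rm loc}(Q)$, $\Sigma$ is continuous and $\phi$ is upper semicontinuous. Thus $\K$ has a unique element $v_*$ of least norm.

If $0\in\K$, then $\partial_t(\eta*w)\ge z_0:=\phi^{-1}(\rho)>0$. Integrate along $x=0$ from $t=h$ to $t=1$, and let $\eta$ concentrate. This gives $0\ge\underline w(h,0)+z_0(1-h)$, which is false for small $h$. Hence $\Lambda_\alpha>0$.

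Radial symmetry follows from uniqueness. For the support, take $z,\xi>0$ with $\lambda_2\xi^2+\rho<\phi(z)$, put $c'=z/\xi$, and define
\[
w_1=zt-\xi|x|,\qquad w_2=z(t-1)-\xi\big||x|-c'\big| .
\]
Both satisfy \eqref{eq:HJ} a.e.\ with $S_0$ in place of $\Sigma[v]$. Also $w_1\ge\underline w$, $w_2\le0$, and $w_1=w_2$ for $|x|\ge c'$. If $w$ is a barrier for $v_*$, then
\[
\tilde w=\min\{w_1,\max\{w_2,w\}\}
\]
lies between $\underline w$ and $0$. Replacing $w$ by $\eta*w$ in this formula gives a locally Lipschitz function. It satisfies \eqref{eq:HJ} a.e., with the density $\eta*\Sigma[v_*]$ for $|x|<c'$ and $S_0$ for $|x|>c'$. The mollified form of this inequality passes to the limit as $\eta$ concentrates. So $\tilde w$ is a barrier for $v_*\mathbf 1_{\{|x|<c'\}}$. Minimality gives $v_*=0$ for $|x|>c'$, and (i) follows.

For $\alpha=1$, decreasing rearrangement in $t$ preserves the norm and does not increase $\Sigma[v]=S_0\exp(-\int_0^tv)$. Uniqueness gives (ii). Part (iii) follows from (ii) if $\alpha=1$, and from Lemma~\ref{lem:half}(ii) otherwise.
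\end{proof}

\section{The optimal cost}\label{sec7}

We now show that the necessary condition of Section~\ref{sec5} is also sufficient, and deduce the main results.

\begin{lemma}\label{lem:rec}
Let $v\in\K$ and $\delta>0$. For all large $T$ there is an admissible $\tilde u$ with
\[
\|\tilde u\|_{L^2(Q_T)}\le(\|v\|_2+\delta)T^{\nu/2},\qquad\bar I[\tilde u]\le e^{4\delta T}\quad\text{on }[0,T]\times\{|x|\le cT\}.
\]
\end{lemma}

\begin{proof}
Let $w$ be a barrier for $v$. Fix $z,\xi,M$ as in Lemma~\ref{lem:free}, choose $\ell>c$ with $\xi\ell\ge z$, and put $\Omega=\{|x|<\ell T\}$. For every control, $P(t)=Me^{z(t-T)}$ is a supersolution of the equation for $\bar I$. It dominates $\bar I$ on $\partial\Omega$ and is at most $M$.

\emph{Step 1: an initial time interval.} Suppose first that $\alpha<1$. Put $\xi_1=\xi_0$ if $\alpha<1/2$, and $\xi_1=\sqrt{(\kappa-\rho)/\lambda_2}$ otherwise. By Definition~\ref{def:K} and Lemma~\ref{lem:half}(i), $w\ge-\xi_1|x|$. We claim that for every small $t_1>0$ there is an admissible $U$ with $\|U\|_2\le\delta T^{\nu/2}$ and
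\begin{equation}\label{eq:layer}
\beta\bar S[U]-r\le\kappa-\lambda_2\xi_1^2+o(1)\qquad\text{on }[0,t_1T]\times\Omega .
\end{equation}
For $\alpha\ge1/2$, take $U=0$. For $\alpha<1/2$, take $U=k(t)/\kappa$ on $\{t\le t_1T,\ |x|\le2\ell T\}$ and $U=0$ elsewhere. Then $\|U\|_2^2\le Ct_1^{1-2\alpha}T^\nu$. Let $g$ be the cutoff of Lemma~\ref{lem:crude}. Since $S_0-\sigma_0=\sigma_0/\kappa$, the function
\[
S_0-(S_0-\sigma_0)\,g\Big(\frac{|x|}{\ell T}\Big)+CT^{-2}\A1,
\]
with initial datum $S_0$, is a supersolution for the rate $U$ up to time $t_1T$. This proves \eqref{eq:layer}.

Choose $\xi'\in(0,\xi_1)$ with $(\xi_1-\xi')\ell\le\delta/3$. Then choose $z'>0$ with $\phi(z')>\kappa-\lambda_2(\xi_1^2-\xi'^2)$, and finally $t_1$ small, with $z't_1\le\delta/3$. In $\Omega$, compare $\bar I[U]$ with the sum of $P$ and the function \eqref{eq:plane} formed with $z',\xi'$. For large $T$ this gives
\begin{equation}\label{eq:in1}
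\bar I[U]\le e^{\delta T-\xi_1|x|}+P\qquad\text{on }(-\infty,t_1T]\times\Omega .
\end{equation}

If $\alpha=1$, take $U=0$ and $t_1\in(0,1)$ with $\beta S_0t_1<\delta$. Since $\bar I[0]=e^{\rho t}e^{\lambda_2t\Delta}I_0$, for large $T$ we have
\begin{equation}\label{eq:in2}
\bar I[U](t_1T,x)\le e^{T[\delta+\underline w(t_1,x/T)]}\qquad\text{in }\Omega .
\end{equation}

\emph{Step 2: later times.} Let $\eta$ be supported in $(0,\varepsilon)\times\{|x|<\varepsilon\}$ with $\varepsilon<t_1/2$. Put $W=\eta*w+\delta(2+t)$ for $t_1/2\le t\le1$, and $W(t,\cdot)=W(t_1/2,\cdot)$ for smaller $t$. Then $W\le3\delta$. Fix $\varepsilon$ so small that $W\ge\delta-\xi_1|x|$ if $\alpha<1$, and $W(t_1,x)\ge\delta+\underline w(t_1,x)$ for $|x|\le\ell$ if $\alpha=1$. Define
\[
\tilde u=\max\big\{U,\ T^{-\alpha}(\eta*v)(t/T,x/T)\big\},\qquad E=e^{TW(t/T,x/T)} .
\]
Since $\eta*v$ is bounded, $\tilde u$ is admissible for large $T$, and it satisfies the required norm bound. By Lemma~\ref{lem:Sigma},
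\[
\bar S[\tilde u](Tt,Tx)\le\eta*\Sigma[v](t,x)+o(1).
\]
On the compact set $[t_1,1]\times\{|x|\le\ell\}$ there is $\delta_1>0$ such that
\[
\lambda_2|\nabla W|^2+\beta\,\eta*\Sigma[v]-r\le\phi(\partial_tW-\delta)\le\phi(\partial_tW)-\delta_1 .
\]
Uniformly on the corresponding set $[t_1T,T]\times\Omega$,
\[
\Delta E/E=|\nabla W|^2+o(1),\qquad\D E/E\ge\phi(\partial_tW)-o(1).
\]
The second relation is immediate for $\alpha=1$. For $\alpha<1$, the function $E$ is nondecreasing in $t$, so we may discard the part $\tau>N$ of the integral defining $\D E$. The remaining part, divided by $E$, converges uniformly to
\[
\int_0^N(1-e^{-\tau\partial_tW})j(\tau)\,d\tau\ge\phi(\partial_tW)-k(N),
\]
and $N$ is arbitrary.

Thus, for large $T$, the function $E+P$ is a supersolution of the equation for $\bar I[\tilde u]$ on $[t_1T,T]\times\Omega$. Since $\bar I[\tilde u]\le\bar I[U]$, the initial comparison follows from \eqref{eq:in1} or \eqref{eq:in2}. Lemma~\ref{lem:comp} gives $\bar I[\tilde u]\le e^{3\delta T}+M$ on this set. Before time $t_1T$ the same bound follows from \eqref{eq:in1}, or from $\bar I[0]\le Ce^{\rho t}$ if $\alpha=1$.
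\end{proof}

\begin{theorem}\label{thm:contain}
Let $n\ge2$ and $0<\alpha\le1$, and assume \eqref{eq:H}. Every family $(u_T)$ that contains the outbreak satisfies
\[
\liminf_{T\to\infty}T^{-\nu}\int_{Q_T}u_T^2\ge\Lambda_\alpha .
\]
Conversely, for every $\Lambda>\Lambda_\alpha$ there is a family that contains the outbreak and satisfies $\int_{Q_T}u_T^2\le\Lambda T^\nu$ for large $T$.
\end{theorem}

\begin{proof}
Suppose that the lower limit is finite, and pass to a sequence attaining it. Containment and $\nu\ge1$ give $J_T(u_T)\le CT^\nu$ with $p=2$. They also give $i_T\to0$ a.e., so $i=0$ in Theorem~\ref{thm:nec}. Hence $v\in\K$, and $\liminf\|v_T\|_2^2\ge\|v\|_2^2\ge\Lambda_\alpha$.

For the converse, recall from Lemma~\ref{lem:crude}(iii) that $\bar I[U_c]\le M'e^{-\delta'|x|}$. Fix $\varepsilon\in(0,1)$ and $a\in(0,c)$. Apply Lemma~\ref{lem:rec} to $v_*$ with $\delta=\min\{\varepsilon,\varepsilon\delta'a/5\}$, and set
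\[
u_T=\max\big\{(1-\varepsilon)\tilde u+\varepsilon U_c,\ U_a\big\}.
\]
For $aT\le|x|\le cT$, monotonicity and Lemma~\ref{lem:convex} give
\[
\bar I[u_T]\le\bar I[\tilde u]^{1-\varepsilon}\,\bar I[U_c]^{\varepsilon}\le Ce^{4\delta T-\varepsilon\delta'aT}\le Ce^{-\delta T}.
\]
In this region $t+|x|\le(1+c)T$. On the rest of $Q_T\setminus Z_a$ we have $t<t_0$ or $|x|>ct$, and Lemma~\ref{lem:free} applies. So the assumptions of Lemma~\ref{lem:crude}(ii) hold. The family $(u_T)$ satisfies \eqref{eq:decay} and contains the outbreak. Finally,
\[
T^{-\nu/2}\|u_T\|_2\le\sqrt{\Lambda_\alpha}+\varepsilon+\varepsilon\Theta(c)+\Theta(a),
\]
and $\varepsilon$ and $a$ may be taken as small as we wish.
\end{proof}

\begin{theorem}\label{thm:cost}
Let $n\ge2$, $0<\alpha\le1$, $1\le p\le2$ and $\theta>0$, and assume \eqref{eq:H}. Let $(u_T)$ be any near-optimal family, and put $v_T(t,x)=T^\alpha u_T(Tt,Tx)$.
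\begin{enumerate}
\item[(i)] If $\alpha=1$ or $p<2$, then
\[
\lim_{T\to\infty}\frac{V_T}{T^{n+1-2\alpha}}=\theta\Lambda_\alpha,\qquad v_T\to v_*\quad\text{strongly in }L^2(Q).
\]
\item[(ii)] If $\alpha<1$ and $p=2$, then
\[
\frac{\theta\Lambda_\alpha}{1+\theta\beta^2}\le\liminf_{T\to\infty}\frac{V_T}{T^{n+1-2\alpha}}\le\limsup_{T\to\infty}\frac{V_T}{T^{n+1-2\alpha}}\le\theta\Lambda_\alpha ,
\]
and $\limsup_{T\to\infty}\|v_T-v_*\|_2^2\le\theta\beta^2\Lambda_\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
The controls constructed in Theorem~\ref{thm:contain} satisfy \eqref{eq:decay}. Lemma~\ref{lem:crude}(ii) therefore gives $\limsup T^{-\nu}V_T\le\theta\Lambda_\alpha$.

From any sequence $T\to\infty$, extract a subsequence as in Theorem~\ref{thm:nec}. Recall that $i=0$ unless $p=2$ and $\alpha<1$. By weak lower semicontinuity,
\[
\liminf T^{-\nu}J_T(u_T)\ge\theta\|v\|_2^2+\|i\|_2^2 .
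\]
If $i=0$, then $v\in\K$ and the right side is at least $\theta\Lambda_\alpha$. In general,
\[
\Lambda_\alpha\le\|v+\beta i\|_2^2\le(\theta^{-1}+\beta^2)\big(\theta\|v\|_2^2+\|i\|_2^2\big).
\]
This proves the assertions on $V_T$.

The upper bound on $V_T$ also gives $\limsup\|v_T\|_2^2\le\Lambda_\alpha-\|i\|_2^2/\theta$. Since $v_*$ is the projection of $0$ onto $\K$, we have $\int_Q(v+\beta i)v_*\ge\Lambda_\alpha$. Expanding the square,
\[
\limsup\|v_T-v_*\|_2^2\le2\beta\sqrt{\Lambda_\alpha}\,\|i\|_2-\frac{\|i\|_2^2}{\theta}.
\]
The right side is zero if $i=0$, and it never exceeds $\theta\beta^2\Lambda_\alpha$.
\end{proof}

\begin{remark}
Let $\alpha<\alpha'$ be two orders for which \eqref{eq:H} holds. By Theorem~\ref{thm:cost}, the optimal cost at order $\alpha$ exceeds that at order $\alpha'$ by a factor of order $T^{2(\alpha'-\alpha)}$. This remains true if the other parameters are fitted separately for each order, as long as \eqref{eq:H} holds.
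\end{remark}

\section{The critical fractional order}\label{sec8}

The tables in \cite{STT} compare the quadratic cost with and without vaccination. On long horizons, the outcome of this comparison changes at $\alpha=1/2$.

\begin{theorem}\label{thm:half}
Let $n\ge2$, $p=2$ and $\theta>0$, and assume \eqref{eq:H}.
\begin{enumerate}
\item[(i)] If $1/2\le\alpha\le1$, then $V_T/J_T(0)\to0$ as $T\to\infty$.
\item[(ii)] If $0<\alpha<1/2$, then $J_T(0)\le CT^\nu$ for $T\ge1$, and $\liminf_{T\to\infty}V_T/J_T(0)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Theorem~\ref{thm:cost}, it suffices to show that $T^{-\nu}J_T(0)\to\infty$. Otherwise, Theorem~\ref{thm:nec} with $u_T=0$ gives $\beta i\in\K$. If $\alpha=1$, then $i=0$, which contradicts $\Lambda_\alpha>0$. If $1/2\le\alpha<1$, then $i=0$ on $\{|x|>c_\alpha t\}$ by Lemma~\ref{lem:free}, which contradicts Lemma~\ref{lem:half}(ii).

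(ii) Let $u=0$, so that the solution is defined for all $t\ge0$, and put $Y=S_0-S$. We have $0\le Y\le S_0$ and $|\D Y|\le\kappa S_0$. Moreover,
\[
(\D+r-\lambda_2\Delta)\Big(I-\frac{\lambda_1}{\lambda_2}Y\Big)=\D Y-\frac{\lambda_1}{\lambda_2}(\D Y+rY).
\]
Comparison with a constant shows that $I$ is bounded uniformly in time. Choose $z,\xi$ as in Lemma~\ref{lem:free}, with $\lambda_1\xi^2<\phi(z)$ as well. Since $(\D-\lambda_1\Delta)Y\le\beta S_0I$, comparison with multiples of $e^{zt-\xi x\cdot\omega}$ gives $Y\le Ce^{zt-\xi|x|}$. Hence
\begin{equation}\label{eq:poly}
\int_{\RR^n}(I+I^2+Y+Y^2)\,dx\le C(1+t)^n .
\end{equation}
In particular, the terminal cost is at most $CT^n\le CT^\nu$.

For $T\ge1$, let $(f_1,f_2)=\int_0^\infty\!\int e^{-2t/T}f_1f_2\,dx\,dt$, with associated norm $\|\cdot\|$. Put $L_ly=\kappa y-j*y-\lambda_l\Delta y$ for $l=1,2$, and $G=(\rho-\beta Y)I$. The system becomes
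\begin{equation}\label{eq:L}
L_2I=G+kI_0,\qquad L_1Y=G+rI .
\end{equation}
By \eqref{eq:poly}, all terms are integrable and square integrable with the weight $e^{-2t/T}$. Testing \eqref{eq:L} with $1$ gives
\[
(G,1)=\phi(2/T)(I,1)-(kI_0,1),\qquad r(I,1)=\phi(2/T)(Y,1)-(G,1).
\]
Thus $r(I,1)\le\phi(2/T)(Y,1)+(kI_0,1)\le CT^{n+1-\alpha}$, and then $(G,1)\le CT^\nu$. Since $(\rho-\beta Y)G\ge0$, we conclude that
\begin{equation}\label{eq:GY}
\beta(G,Y)\le\rho(G,1)\le CT^\nu .
\end{equation}

We bound $(G,Y)$ from below by Plancherel's theorem. Take the Laplace transform in $t$, on the line $\operatorname{Re}\zeta=1/T$, and the Fourier transform in $x$, with frequency $\mu$. Then $L_l$ has the symbol $a_l=\phi(\zeta)+\lambda_l|\mu|^2$. By \eqref{eq:phi},
\[
|\arg a_l|\le\frac{\pi\alpha}2,\qquad\frac1{|a_1|}\le CT^\alpha,\qquad\frac{|a_2|}{|a_1|}\ge\gamma:=\min\Big\{1,\frac{\lambda_2}{\lambda_1}\Big\}.
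\]
The last bound holds because, for $h>0$, the quantity $|\phi+h|$ increases with $h$ while $|\phi+h|/h$ decreases. It follows that $\operatorname{Re}(1/a_1)\ge0$ and
\[
\operatorname{Re}\big(a_2/\overline{a_1}\big)=\frac{|a_2|}{|a_1|}\cos(\arg a_1+\arg a_2)\ge\gamma\cos\pi\alpha>0 .
\]
Since $\alpha<1/2$, we also have $\|kI_0\|\le CT^{1/2-\alpha}$. Hence \eqref{eq:L} gives
\begin{align*}
(G,Y)&=(G,L_1^{-1}G)+r(L_2I,L_1^{-1}I)-r(kI_0,L_1^{-1}I)\\
&\ge r\gamma\cos(\pi\alpha)\,\|I\|^2-CT^{1/2}\|I\| .
\end{align*}
With \eqref{eq:GY}, this yields $\int_{Q_T}I^2\le e^2\|I\|^2\le C(T^\nu+T)$. Therefore $J_T(0)\le CT^\nu$. The last assertion follows from Theorem~\ref{thm:cost}(ii).
\end{proof}

\begin{remark}\label{rem:gap}
The constant in Theorem~\ref{thm:half}(ii) does not depend on $\theta$, and $V_T\le J_T(0)$. So the formula $V_T\sim\theta\Lambda_\alpha T^\nu$ is false when $p=2$, $\alpha<1/2$ and $\theta$ is large. The distinction between the two cases of Theorem~\ref{thm:cost} is therefore real. In the second case, a prevalence of order $T^{-\alpha}$ can deplete the susceptibles at a cost comparable to that of vaccination.
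\end{remark}

\section{Conclusion}\label{sec9}

We studied vaccination against a localized outbreak in the SIR model on $\RR^n$, $n\ge2$, without births and deaths and under condition \eqref{eq:H}. The optimal cost grows like $T^{n+1-2\alpha}$. In the plane it is thus linear in $T$ for the classical model and of order $T^{3-2\alpha}$ for the ABC model. When $\alpha=1$ or $p<2$, all near-optimal strategies share one limiting profile, although the original problem is not convex, and this profile does not depend on the price of vaccination. For the quadratic cost, vaccination brings an unbounded relative gain exactly when $\alpha\ge1/2$.

These results show that an advantage of fractional over integer order cannot persist on long horizons in this setting. They do not cover the particular simulations of \cite{STT}, which use a small habitat, a fixed horizon, births and deaths, and a value of $\beta S_0$ outside \eqref{eq:H}. For $p=2$ and $\alpha<1$, we have determined the leading constant only within the factor $1+\theta\beta^2$. By Remark~\ref{rem:gap}, an exact formula in that case must take account of the immunity acquired through infection.

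\end{document}
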